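# Coefficient Bounds for Anderson Acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local convergence theory for Anderson($m$) assumes that the sum of the absolute values of the coefficients stays bounded. In this paper we ask how large that sum can be. For linear contractions, with the optimization done in an inner product norm, we bound it in terms of singular values, regardless of the conditioning of the least squares problem. We compute its supremum exactly for every symmetric positive semidefinite contraction. The worst case over all linear contractions of norm at most $c$ is $1+2\sum_{j=1}^m (c/(1-c))^j$, which is bounded in $m$ if and only if $c<1/2$. In an arbitrary norm, every compact linear contraction has a bound that is independent of $m$. For smooth nonlinear contractions started near the solution, such bounds hold until the residual drops quadratically, and they can fail afterwards. For the linearized discrete H-equation with $\omega<1$, in a weighted $\ell^2$ norm, the sum is at most $(1-\omega)^{-1/2}$ for every depth and every mesh.

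**Key words.** nonlinear equations, Anderson acceleration, coefficient bounds, H-equation

**AMS subject classifications.** 65H10, 65F10

## 1. Introduction

Anderson acceleration [1] solves a fixed point problem $u=G(u)$ by forming affine combinations of recent values of $G$. Toth and Kelley [13] proved local r-linear convergence for smooth contractions under the assumption that the coefficients in these combinations remain bounded. They did not prove that assumption for depths above one, but their computations suggest that something enforces it. In one of their tests the condition number of the optimization problem exceeds $10^{14}$, yet the $\ell^1$ norm of the coefficients is $1.4$ or $1.5$ for every depth and norm they tried [13, Table 4]. In this paper we identify a mechanism that produces this behavior and find the best constants.

We work in a real Banach space $X$; the reader may think of $R^N$. Let $F(u)=G(u)-u$ and $F_k=F(u_k)$. The depth is $1\le m\le\infty$.

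> **anderson**$(u_0,G,m)$
>
> for $k=0,1,\dots$, as long as $F_k\neq0$:
>
> 1. Set $m_k=\min(m,k)$.
> 2. Choose $\alpha^k$ with $\sum_{j=0}^{m_k}\alpha_j^k=1$ to minimize the norm of $R_k=\sum_{j=0}^{m_k}\alpha_j^kF_{k-m_k+j}$.
> 3. Set $u_{k+1}=\sum_{j=0}^{m_k}\alpha_j^kG(u_{k-m_k+j})$.

If there are several minimizers, any one may be used. The optimization norm is always the norm in which contractivity is measured. Our subject is

$$S_k=\sum_{j=0}^{m_k}|\alpha_j^k|.$$

Earlier work controls $S_k$ in several ways.

- For $m=1$ and the $\ell^2$ norm, q-linear convergence of the residuals bounds the coefficient [13, section 2.3]. Further estimates for linear problems with $m=1$ are in [6].
- For larger $m$ one can assume or enforce quantitative independence of the residual differences [10, 12, 14].
- One can constrain the coefficients directly [2, 4, 7, 9].

The closest results to ours are those of Chupin, Dupuy, Legendre, and Séré [5], who prove a priori coefficient bounds for restarted and adaptive-depth variants. There the bounds come from rules that discard stored iterates. The recent analyses [7, 9] of the unmodified linear iteration concern its convergence rate, and we use the same projection identities as they do. For nonlinear contractions and $m\ge2$, the unmodified iteration can diverge from a distant initial iterate [11]. We know of no earlier determination of the size of the coefficients in the unmodified iteration with $m\ge 2$, even for linear problems.

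For $G(u)=Mu+b$ and an inner product norm we prove a bound in terms of the singular values of $M$ and the symmetric part of $I-M$ (section 2.1). If $M$ is a symmetric positive semidefinite contraction with distinct positive eigenvalues $\lambda_1>\dots>\lambda_n$, we show in section 2.2 that

$$\sup_{u_0,\,k}S_k=1+2\sum_{j=1}^{\min(m,n)}\ \prod_{i=1}^j\frac{\lambda_i}{1-\lambda_i}. \tag{1.1}$$

Section 2.3 covers linear contractions in arbitrary norms, including $\ell^1$ and $\ell^\infty$. Section 2.4 gives local results for nonlinear problems. One consequence is that restarting when $S_k$ exceeds a suitable threshold, as proposed in [13], causes only $O(\log\log(1/\tau))$ restarts before the residual norm falls below $\tau$. In section 3 we apply the results to the H-equation.

## 2. Bounds on the coefficients

Fix $k$ and let $k_0=k-m_k$. Define

$$D_i=F_{i+1}-F_i,\qquad \theta_j=\sum_{i=0}^{m_k-j}\alpha_i^k\quad(0\le j\le m_k),\qquad \theta_{m_k+1}=0.$$

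Then $\theta_0=1$, the coefficient of $F_{k-j}$ in $R_k$ is $\theta_j-\theta_{j+1}$, and

$$R_k=F_k-\sum_{j=1}^{m_k}\theta_jD_{k-j},\qquad S_k\le1+2\sum_{j=1}^{m_k}|\theta_j|. \tag{2.1}$$

The inequality is an equality if the $\theta_j$ alternate in sign. The $\theta_j$ are the unknowns in the usual implementation [13, 14], numbered here from newest to oldest.

If $G(u)=Mu+b$, with $M$ a bounded linear operator, then $F(G(u))=MF(u)$ and hence $F_{i+1}=MR_i$. To treat nonlinear problems at the same time, we say that the iteration is *$\delta$-linear up to step $k$* if

$$\|F_{i+1}-MR_i\|\le\delta\|R_i\|\qquad(0\le i<k). \tag{2.2}$$

Since $F_0,\dots,F_k$ are nonzero, (2.2) implies that $R_i\ne0$ for $i<k$.

Our estimates use only (2.2) and the following observation. For $k_0\le i\le k$, the vector $R_i$ has least norm in an affine space that contains $F_{k_0},\dots,F_i$.

### 2.1. Linear problems

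In this section $X$ is a Hilbert space and $A=I-M$. With $V$ ranging over subspaces of $X$, let

$$\sigma_j=\sup_{\dim V=j}\ \min_{x\in V,\ \|x\|=1}\|Mx\|,\qquad \nu_j=\inf_{\dim V=j}\ \max_{x\in V,\ \|x\|=1}\langle x,Ax\rangle .$$

For a matrix, the $\sigma_j$ are the singular values of $M$ in decreasing order, and the $\nu_j$ are the eigenvalues of $(A+A^T)/2$ in increasing order. We assume that $\nu_1>0$. Since $\nu_j\ge1-\sigma_j$, this holds for every contraction. Set

$$b_j=\prod_{i=1}^j\frac{\sigma_i}{\nu_i},\qquad B_m(M)=1+2\sum_{j=1}^mb_j,$$

with $b_0=1$ and $b_j=0$ for $j>\dim X$.

**Theorem 2.1.** *Let $X$ be a Hilbert space, let $G(u)=Mu+b$, and assume that $\nu_1>0$. Then, for every $u_0$ and at every step, the coefficients are unique and*

$$|\theta_j|\le b_j\quad(1\le j\le m_k),\qquad S_k\le B_m(M).$$

The ratios $\sigma_j/\nu_j$ are nonincreasing. So the bound $B_\infty(M)$, which covers all depths, is finite as soon as one ratio is less than one. In particular, it is finite for every compact contraction.

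Theorem 2.1 is the case $\delta=0$ of the following lemma.

**Lemma 2.2.** *Let $X$ be a Hilbert space, $\nu_1>0$, and $\xi=\delta/\nu_1<1/2$. If the iteration is $\delta$-linear up to step $k$, then $D_{k_0},\dots,D_{k-1}$ are linearly independent, and*

$$|\theta_j|\le(1-\xi)^{-j}\sum_{l=0}^j\binom jl\xi^{j-l}b_l\qquad(0\le j\le m_k), \tag{2.3}$$

$$S_k\le2\sum_{l=0}^m\frac{b_l}{(1-2\xi)^{l+1}}-1. \tag{2.4}$$

*Proof.* Let $\operatorname{vol}(z_1,\dots,z_j)$ be the square root of the Gram determinant, which is the norm of $z_1\wedge\dots\wedge z_j$. We first note that, for any $z_1,\dots,z_j$,

$$\operatorname{vol}(z_1,\dots,z_j)\operatorname{vol}(Mz_1,\dots,Mz_j)\le b_j\prod_{i=1}^j\langle z_i,Az_i\rangle. \tag{2.5}$$

To see this we may assume that the $z_i$ span a space $V$ of dimension $j$. The Courant–Fischer theorem [8] on $V$ gives

$$\operatorname{vol}(Mz_1,\dots,Mz_j)\le\sigma_1\cdots\sigma_j\operatorname{vol}(z_1,\dots,z_j)$$

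and

$$\nu_1\cdots\nu_j\operatorname{vol}(z_1,\dots,z_j)^2\le\det\left[\tfrac12\langle z_i,(A+A^*)z_l\rangle\right]_{i,l}.$$

By Hadamard's inequality, the last determinant is at most the product of its diagonal entries. This proves (2.5).

For $k_0\le i<k$ define

$$x_i=\frac{R_i}{\|R_i\|},\qquad y_i=\frac{F_{i+1}}{\|R_i\|},\qquad d_i=\frac{D_i}{\|R_i\|},\qquad a_i=\langle x_i,Ax_i\rangle\ge\nu_1 .$$

Optimality of $R_i$ implies that $\langle x_i,F_l\rangle=\|R_i\|$ for $k_0\le l\le i$. Together with (2.2), this yields

$$\langle x_i,d_l\rangle=0\quad(k_0\le l<i),\qquad -\langle x_i,d_i\rangle=1-\langle x_i,y_i\rangle\ge(1-\xi)a_i>0. \tag{2.6}$$

So the matrix $[\langle x_i,d_l\rangle]$ is triangular and nonsingular, and the $D_l$ are independent.

Inequality (2.3) is trivial for $j=0$. Fix $1\le j\le m_k$ and let $J=\{k-j,\dots,k-1\}$. We use two orthogonal projections:

- $P$, onto the orthogonal complement of $\{D_l: k_0\le l<k-j\}$;
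- $Q$, onto the orthogonal complement of $\{D_l:k_0\le l<k,\ l\ne k-j\}$.

The vector $R_k$ is orthogonal to $D_{k_0},\dots,D_{k-1}$. Hence (2.1) gives the orthogonal decomposition $QF_k=R_k+\theta_jQD_{k-j}$, and so

$$|\theta_j|\,\|QD_{k-j}\|\le\|QF_k\|.$$

Multiply both sides by $\operatorname{vol}(PD_{k-j+1},\dots,PD_{k-1})$, taken to be one if $j=1$. We obtain

$$
\begin{aligned}
|\theta_j|\operatorname{vol}(PD_{k-j},\dots,PD_{k-1})
&\le\operatorname{vol}(PF_k,PD_{k-j+1},\dots,PD_{k-1})\\
&=\operatorname{vol}(PF_{k-j+1},\dots,PF_k)\\
&\le\operatorname{vol}(F_{k-j+1},\dots,F_k).
\end{aligned}
$$

The equality follows from elementary column operations. Write $y_J$ for the list $(y_i)_{i\in J}$, and similarly for other lists. Division by $\prod_{i\in J}\|R_i\|$ gives

$$|\theta_j|\operatorname{vol}(Pd_J)\le\operatorname{vol}(y_J). \tag{2.7}$$

By (2.6), $Px_i=x_i$ for $i\in J$. Therefore (2.6) and the Cauchy–Schwarz inequality for exterior products imply that

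$$(1-\xi)^j\prod_{i\in J}a_i\le\left|\det[\langle x_i,Pd_l\rangle]_{i,l\in J}\right|\le\operatorname{vol}(x_J)\operatorname{vol}(Pd_J). \tag{2.8}$$

Now $\|y_i-Mx_i\|\le\delta$, so expanding the exterior product gives

$$\operatorname{vol}(y_J)\le\sum_{T\subset J}\delta^{j-|T|}\operatorname{vol}(Mx_T).$$

The $x_i$ are unit vectors, so $\operatorname{vol}(x_J)\le\operatorname{vol}(x_T)$. Combining (2.7), (2.8), and (2.5), we find that

$$|\theta_j|\le\frac{\operatorname{vol}(x_J)\operatorname{vol}(y_J)}{(1-\xi)^j\prod_{i\in J}a_i}\le(1-\xi)^{-j}\sum_{T\subset J}b_{|T|}\prod_{i\in J\setminus T}\frac{\delta}{a_i}.$$

Since $\delta/a_i\le\xi$, this proves (2.3). Finally,

$$\sum_{j\ge l}\binom jl\frac{\xi^{j-l}}{(1-\xi)^j}=\frac{1-\xi}{(1-2\xi)^{l+1}},$$

so (2.4) follows from (2.3) and (2.1). □

The hypothesis $\nu_1>0$ cannot simply be dropped. Suppose that $A$ is invertible and $F_0\neq0$ satisfies $\langle F_0,AF_0\rangle=0$. Then $R_1=F_0$ and $F_2=F_1$, so the minimizers at step two form an unbounded set. This is the stagnation discussed in [14].

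### 2.2. Sharpness

We now show that all the bounds on the $\theta_j$ can be approached at once, and with alternating signs.

**Theorem 2.3.** *Let $X=R^N$ with an inner product norm, and let $G(u)=Mu+b$ with $M$ self-adjoint, positive semidefinite, and $\|M\|<1$. Let $\lambda_1>\dots>\lambda_n$ be the distinct positive eigenvalues of $M$. Then* (1.1) *holds.*

*Proof.* The case $M=0$ is trivial. Let $p=\min(m,n)\geq1$ and $t_i=\lambda_i/(1-\lambda_i)$.

The residuals lie in the Krylov space generated by $F_0$, on which $M$ has simple eigenvalues. For the restriction of $M$ to that space, $b_j\le t_1\cdots t_j$ for $j\le n$, and $b_j=0$ for $j>n$. Lemma 2.2, applied in that space, gives the upper bound.

For the lower bound, let $v_i$ be a unit eigenvector for $\lambda_i$. Choose $u_0$ so that

$$F_0=\sum_{i=1}^p\epsilon^{p-i}v_i .$$

For $k\le p$ we have $m_k=k$. Define polynomials by

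$$\psi_0=1,\qquad \pi_k=\sum_{j=0}^k\alpha_j^k\psi_j,\qquad \psi_{k+1}(z)=z\pi_k(z).$$

Then $F_k=\psi_k(M)F_0$, $R_k=\pi_k(M)F_0$, and $\psi_k(1)=\pi_k(1)=1$. We claim that, as $\epsilon\to0$,

$$\pi_k(z)\to q_k(z)=\prod_{i=p-k+1}^p\frac{z-\lambda_i}{1-\lambda_i}\qquad(0\le k\le p). \tag{2.9}$$

This is clear for $k=0$. Suppose that it holds for all indices below $k$. For small $\epsilon$, each $\psi_i$ with $i\le k$ then has degree exactly $i$. Also $\psi_k(\lambda_1)\ne0$, so $F_k\ne0$ and step $k$ takes place. The affine combinations of $\psi_0,\dots,\psi_k$ are exactly the polynomials of degree at most $k$ with value one at $z=1$. Hence

$$\|\pi_k(M)F_0\|\le\|q_k(M)F_0\|=O(\epsilon^k).$$

For $i>p-k$ the weight of $v_i$ is at least $\epsilon^{k-1}$, so $\pi_k(\lambda_i)=O(\epsilon)$. Interpolation at these $k$ points and at $z=1$ proves (2.9).

The limiting polynomials $\bar\psi_0=1$ and $\bar\psi_{i+1}=zq_i$ are independent. So the numbers $\theta_j$ at step $k$ converge to the numbers $\bar\theta_j^k$ determined by

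$$q_k=\bar\psi_k-\sum_{j=1}^k\bar\theta_j^k(\bar\psi_{k-j+1}-\bar\psi_{k-j}).$$

The definition of $q_k$ can be written as

$$q_k=\bar\psi_k+t_{p-k+1}(\bar\psi_k-q_{k-1}).$$

It follows that $\bar\theta_j^k=-t_{p-k+1}\bar\theta_{j-1}^{k-1}$, with $\bar\theta_0^{k-1}=1$. Thus $\bar\theta_j^p=(-1)^jt_1\cdots t_j$. The signs alternate, so $S_p$ tends to the right side of (1.1). □

**Corollary 2.4.** *Let $0<c<1$ and $m<\infty$. The supremum of $S_k$ over all $k$, all initial iterates, and all linear problems on Hilbert spaces with $\|M\|\le c$ is*

$$1+2\sum_{j=1}^m\left(\frac c{1-c}\right)^j .$$

*This increases with $m$ to $1/(1-2c)$ if $c<1/2$, equals $2m+1$ if $c=1/2$, and grows exponentially with $m$ if $c>1/2$.*

*Proof.* The upper bound follows from Theorem 2.1, since $\sigma_j/\nu_j\le c/(1-c)$. For the lower bound, apply Theorem 2.3 to diagonal matrices with $m$ distinct eigenvalues that increase to $c$. □

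### 2.3. Other norms

Volumes are not available for the $\ell^1$ and $\ell^\infty$ optimizations proposed in [13]. We use supporting functionals instead.

**Theorem 2.5.** *Let $X$ be any real Banach space, and let $G(u)=Mu+b$ with $\|M\|=c<1$. Then, for every $u_0$ and $k$,*

$$S_k\le C_m(c)\equiv1+2\sum_{j=1}^m\left(\frac{2c}{1-c}\right)^j .$$

*If the image of the unit ball under $M$ can be covered by $L$ sets of diameter at most $(1-c)^3/16$, then also*

$$S_k\le1+2\left(\frac4{1-c}\right)^{4L}.$$

So there is a bound independent of $m$ if $M$ is compact. There is also one if $c<1/3$, in which case $C_\infty(c)=(1+c)/(1-3c)$.

The theorem follows from (2.1) and the next lemma, with $\delta=0$ and $\hat c=c$.

**Lemma 2.6.** *Let the iteration be $\delta$-linear up to step $k$, and let $\|M\|+\delta\le\hat c<1$. Then, for $1\le j\le m_k$,*

$$|\theta_j|\le\left(\frac{2\hat c}{1-\hat c}\right)^j. \tag{2.10}$$

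*Let $\eta=(1-\hat c)/4$. If the image of the unit ball under $M$ can be covered by $L$ sets of diameter at most $4\eta^3-2\delta$, then also*

$$|\theta_j|\le2^{-j}\eta^{-4L}. \tag{2.11}$$

*Proof.* Let $h_i=\|R_i\|$. For $k_0\le i\le k$, optimality of $R_i$ and the Hahn–Banach theorem provide a functional $\phi_i$ with

$$\|\phi_i\|\le1,\qquad\phi_i(F_l)=h_i\quad(k_0\le l\le i). \tag{2.12}$$

For $k_0\le i<k$ set

$$y_i=F_{i+1}/h_i,\qquad r_i=h_{i+1}/h_i,\qquad p_i=\phi_i(y_i).$$

Both $r_i$ and $|p_i|$ are at most $\|y_i\|\le\hat c$.

Let $w_i=\sum_{l=k_0}^i\alpha^k_{l-k_0}F_l$ be the partial sums of $R_k$, and let $\Theta_i=\theta_{k-i}$ be the sum of the coefficients in $w_i$. Put $W_i=\|w_i\|/h_i$ for $i<k$, and $W_k=1$. Then $\|w_i\|=W_ih_i$ for $k_0\le i\le k$, and

$$w_i=w_{i+1}-(\Theta_{i+1}-\Theta_i)F_{i+1}. \tag{2.13}$$

Apply $\phi_i/h_i$ to (2.13). With $g_i=\phi_i(w_{i+1})/h_i$, we obtain

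$$(1-p_i)\Theta_i=g_i-p_i\Theta_{i+1},\qquad(1-p_i)(\Theta_{i+1}-\Theta_i)=\Theta_{i+1}-g_i, \tag{2.14}$$

where $|g_i|\le r_iW_{i+1}$.

For a parameter $\zeta\in(0,1]$ let $E_i=\max(|\Theta_i|,\zeta W_i)$, so that $E_k=1$. The first identity in (2.14) gives

$$|\Theta_i|\le\frac{r_i/\zeta+|p_i|}{1-\hat c}E_{i+1}.$$

The second identity and (2.13) give

$$\zeta W_i\le\left(r_i+\hat c\,\frac{\zeta+r_i}{1-\hat c}\right)E_{i+1}=\frac{r_i+\hat c\zeta}{1-\hat c}E_{i+1}.$$

Hence

$$E_i\le\frac{r_i/\zeta+\max(|p_i|,\hat c\zeta)}{1-\hat c}\,E_{i+1}. \tag{2.15}$$

The choice $\zeta=1$ proves (2.10).

Now take $\zeta=\eta$. Call an index $i$ *good* if $r_i\le\eta^2$ and $|p_i|\le\eta$. The factor in (2.15) is at most $1/2$ for a good index, and at most $1/(2\eta^2)$ for any index. So (2.11) will follow if at most $2L$ of the indices $k_0,\dots,k-1$ fail to be good.

Sort these indices into $L$ classes, according to a covering set that contains $MR_i/h_i$. If $l<i$ are in the same class, then $\|y_i-y_l\|\le4\eta^3$ by (2.2). By (2.12),

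$$\phi_{i+1}(y_i-y_l)=r_i(1-h_i/h_l)\ge(1-\hat c)r_i=4\eta r_i .$$

Thus $r_i\le\eta^2$ for every index except possibly the first in each class.

If $i$ has two predecessors in its class, let $l$ be the later one. Then $h_i/h_l\le r_l\le\eta^2$, and (2.12) gives

$$\phi_i(y_i-y_l)=p_i-h_i/h_l.$$

Therefore $|p_i|\le\eta^2+4\eta^3\le\eta$. So every index after the first two in each class is good. □

The extra factor of two in (2.10) is needed when $j=1$. Take the $\ell^\infty$ norm on $R^2$ and

$$M=\begin{pmatrix}c&0\\c&0\end{pmatrix},\qquad F_0=\begin{pmatrix}1\\c+\epsilon\end{pmatrix}.$$

For small $\epsilon>0$ the unique minimizer at the first step has $\theta_1=-2c/(1-c+\epsilon)$. We do not know the best constant in general norms for $j\ge2$.

### 2.4. Nonlinear problems

We write $e=u-u^*$ and $\mathcal B(\rho)=\{u:\|e\|\le\rho\}$.

**Assumption 2.1.**

- *$G(u^*)=u^*$.*
- *$G$ is differentiable in $\mathcal B(\hat\rho)$, and $G'$ is Lipschitz continuous there with constant $\gamma>0$.*
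- *$M=G'(u^*)$ satisfies $c=\|M\|<1$.*

Define the first *quadratic drop* $k_*$, for a given constant $K$, to be the least $k\ge1$ such that

$$\|F_k\|\le K\|F_{\max(0,\,k-1-m)}\|^2. \tag{2.16}$$

We set $k_*=\infty$ if there is no such $k$. The residual on the right of (2.16) is the oldest one used to compute $u_k$.

**Theorem 2.7.** *Let Assumption 2.1 hold, let $c<\hat c<1$, and let the finite number $\Lambda$ satisfy one of the following.*

*(a) $X$ is a Hilbert space and $\Lambda>B_m(M)$.*

*(b) $\Lambda>C_m(c)$.*

*(c) $M$ is compact and $\Lambda$ is sufficiently large, depending only on $M$.*

*Then there are $K$ and $\rho_0>0$ such that, for every $u_0\in\mathcal B(\rho_0)$, the Anderson iteration satisfies*

$$S_k\le\Lambda\quad\text{and}\quad\|F_k\|\le\hat c\|F_{k-1}\|\qquad(1\le k<k_*).$$

*If $k_*<\infty$, then $\|F_{k_*}\|\le K\|F_0\|^2$. The constants $K$ and $\rho_0$ can be chosen independently of $m$ in case (c), in case (a) if $\Lambda>B_\infty(M)$, and in case (b) if $\Lambda>C_\infty(c)$.*

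*Proof.* We first choose $\delta\in(0,\hat c-c]$ so that

$$\text{$\delta$-linearity up to step $k$ implies }S_k\le\Lambda. \tag{2.17}$$

- In case (a), the right side of (2.4) tends to $B_m(M)$ as $\delta\to0$. This is true for $m=\infty$ as well, because the $b_l$ decay geometrically when $B_\infty(M)$ is finite.
- In case (b), use (2.10) with $c+\delta$ in place of $\hat c$.
- In case (c), use (2.11) with $(1+c)/2$ in place of $\hat c$, a covering by sets of diameter at most $2\eta^3$, and $\delta\le\eta^3$. Then any $\Lambda\ge1+2\eta^{-4L}$ will do.

Under the conditions in the last sentence of the theorem, one $\delta$ serves for all $m$. The constants below depend on $m$ only through $\delta$ and $\Lambda$.

Let $\Delta(u)=G(u)-u^*-Me$ and $\rho=\min(\hat\rho,(1-c)/\gamma)$. For $u\in\mathcal B(\rho)$,

$$\|\Delta(u)\|\le\frac\gamma2\|e\|^2,\qquad\|G(u)-u^*\|\le\|e\|,\qquad\frac{1-c}2\|e\|\le\|F(u)\|\le2\|e\|. \tag{2.18}$$

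As in [13, (2.17)],

$$F_{k+1}-MR_k=\Delta(u_{k+1})-\sum_{j=0}^{m_k}\alpha_j^k\Delta(u_{k-m_k+j}). \tag{2.19}$$

Set

$$K=\frac{2\gamma(\Lambda+\Lambda^2)}{\delta(1-c)^2},\qquad\bar f=\min\left(\frac{(1-c)\rho}{2\Lambda},\frac1{2K}\right).$$

Suppose that $S_k\le\Lambda$ and that the stored iterates at step $k$ lie in $\mathcal B(\rho)$, with residual norms at most $f\le\bar f$. By (2.18),

$$\|e_{k+1}\|\le\frac{2\Lambda f}{1-c}\le\rho.$$

Then (2.18) and (2.19) give

$$u_{k+1}\in\mathcal B(\rho),\qquad\|F_{k+1}-MR_k\|\le\delta Kf^2. \tag{2.20}$$

Take $\rho_0=\bar f/2$, so that $u_0\in\mathcal B(\rho)$ and $\|F_0\|\le\bar f$. We show by induction that, for $k<k_*$, the iterates $u_0,\dots,u_k$ lie in $\mathcal B(\rho)$ and the iteration is $\delta$-linear up to step $k$. This is trivial for $k=0$.

Suppose that it holds for $k$. Then $S_k\le\Lambda$ by (2.17), and

$$\|F_{i+1}\|\le(c+\delta)\|R_i\|\le\hat c\|F_i\|\qquad(i<k).$$

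Hence (2.20) holds with $f=\|F_{k-m_k}\|\le\|F_0\|$. There are two cases.

- If $\|R_k\|\ge Kf^2$, then (2.20) extends $\delta$-linearity to step $k+1$.
- If $\|R_k\|<Kf^2$, then $\|F_{k+1}\|\le(c+\delta)Kf^2\le Kf^2$, so $k_*=k+1$.

This completes the induction. The bound on $\|F_{k_*}\|$ follows from (2.16) and the decrease of the earlier residuals. □

In particular, suppose that the iteration is stopped when $\|F_k\|\le\tau\|F_0\|$, as in the experiments of [13]. If $u_0\in\mathcal B(\rho_0)$ and $K\|F_0\|\le\tau<1$, it stops within $\lceil\log\tau/\log\hat c\rceil$ steps, and every set of coefficients it uses has $S_k\le\Lambda$.

The threshold in (a) is optimal when $M$ is a symmetric positive semidefinite matrix with simple eigenvalues. If $\Lambda<B_m(M)$, Theorem 2.3 provides a run of the linear problem with $S_k>\Lambda$. Scaling its initial error toward zero leaves the coefficients unchanged, and eventually excludes (2.16) at all steps up to $k$.

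We now consider the safeguard suggested in [13]. Whenever $S_k>\Lambda$, we discard the coefficients and the history, and start Anderson($m$) again from $u_k$. For finite $m$, local convergence of this method follows from [13, Theorem 2.3]. The next result shows that restarts are rare.

**Corollary 2.8.** *Under the hypotheses of Theorem 2.7, start the safeguarded iteration in $\mathcal B(\rho_0)$. Let $f_0=\|F_0\|$, and let $f_l$ be the residual norm at the $l$th restart. Then*

$$f_{l+1}\le Kf_l^2\le f_l/2 .$$

*For $0<\tau<f_0$, at most $\log_2\log_2(1/(K\tau))$ restarts occur at iterates whose residual norm exceeds $\tau$.*

*Proof.* Consider a cycle that starts in $\mathcal B(\rho)$ with residual norm $f_l\le\bar f$. Every accepted step has $S_k\le\Lambda$. As long as the stored residual norms are at most $f_l$, (2.20) keeps the iterates in $\mathcal B(\rho)$ and gives

$$\|F_{k+1}\|\le c\|F_k\|+\delta Kf_l^2 .$$

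Since $c+\delta<1$ and $Kf_l\le1/2$, this recursion preserves the bound $\|F_k\|\le f_l$. It also preserves the bound $\|F_k\|\le Kf_l^2$ once that bound holds.

By the proof of Theorem 2.7, the cycle cannot end before its first quadratic drop, and at that point the second bound holds. Hence $f_{l+1}\le Kf_l^2$, and the next cycle starts under the same conditions. It follows that $Kf_l\le2^{-2^l}$, which gives the count. □

## 3. Examples

The examples in this section are analytic. All numerical data are taken from [13].

### 3.1. Conditioning

For a linear contraction in the $\ell^2$ norm,

$$\|D_{k_0}\|\ge(1-c)\|F_{k_0}\|,\qquad\|D_{k-1}\|\le(1+c)c^{m_k-1}\|F_{k_0}\|.$$

The condition number of the least squares matrix $[D_{k_0},\dots,D_{k-1}]$ is therefore at least

$$\frac{1-c}{1+c}\,c^{1-m_k}.$$

For $c<1/2$ it must grow exponentially with $m_k$, while $S_k\le1/(1-2c)$.

Scaling the columns does not restore good conditioning in general. In the proof of Theorem 2.3 with $p\ge2$, both $D_0$ and $D_1$ converge to nonzero multiples of $v_p$ as $\epsilon\to0$. The angle between them tends to zero, yet the coefficients have finite limits.

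### 3.2. Large coefficients after a quadratic drop

The restriction $k<k_*$ in Theorem 2.7 is necessary. On $R^2$, with the $\ell^2$ norm and $m\ge2$, let

$$G(x,y)=(x/2,\ x^2),\qquad u_0=(\epsilon,\ (1-s)\epsilon^2),$$

with $s$ near $-2$. Then $\alpha^1=(-1,2)+O(\epsilon^2)$. After dividing first components by $-\epsilon/2$ and second components by $\epsilon^2$, the residuals are

$$F_0=(1,s),\qquad F_1=(1/2,-3/4),\qquad F_2=(0,1/2)+O(\epsilon^2).$$

When these three points are not collinear, $R_2=0$, and Cramer's rule gives

$$\alpha_2^2=\frac{\det(F_0,F_1)}{\det(F_1-F_0,F_2-F_0)}=\frac{-3/4-s/2}{-1-s/2+O(\epsilon^2)}.$$

For each small fixed $\epsilon$, the denominator is a continuous function of $s$ that changes sign near $-2$. The numerator is near $1/4$ there. So $S_2$ is unbounded as $u_0$ ranges over any neighborhood of the solution. The unscaled residual $F_2$ is of order $\|F_0\|^2$, in agreement with Theorem 2.7.

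### 3.3. The H-equation

Discretize the Chandrasekhar H-equation [3] with distinct nodes $\mu_i\in(0,1]$ and positive weights $w_i$ that sum to one:

$$G(H)_i=\frac1{1-(\mathcal LH)_i},\qquad(\mathcal LH)_i=\frac\omega2\sum_{j=1}^N\frac{\mu_iw_jH_j}{\mu_i+\mu_j}.$$

This includes the midpoint rule used in [13]. Let $0<\omega<1$ and $s=\sqrt{1-\omega}$.

The solution of interest is the minimal positive solution $H^*$. We recall the classical identity

$$\frac\omega2\,w^TH^*=1-s. \tag{3.1}$$

To obtain it, note that the iteration $H_i\leftarrow1+H_i(\mathcal LH)_i$, started at zero, is increasing. By symmetrization of the double sum, $z=w^TH$ obeys $z\leftarrow1+\omega z^2/4$. So $z$ increases to the smaller root $2(1-s)/\omega$, and $H$ increases to $H^*$.

**Theorem 3.1.** *The Jacobian $M=G'(H^*)$ is a self-adjoint positive definite contraction in the inner product*

$$\langle u,v\rangle_*=\sum_i\frac{w_iu_iv_i}{\mu_i(H_i^*)^2},$$

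*and*

$$\frac{\det(I+M)}{\det(I-M)}=\frac1{\sqrt{1-\omega}}. \tag{3.2}$$

*Let $\lambda_1$ be its largest eigenvalue. For the linearized problem, with the optimization done in this inner product, and for every $m\ge1$,*

$$\frac{1+\lambda_1}{1-\lambda_1}\le\sup_{u_0,\,k}S_k\le B_\infty(M)\le\frac1{\sqrt{1-\omega}}. \tag{3.3}$$

*Proof.* Write $H=H^*$, $Z=\operatorname{diag}(\mu_i)$, and $a_i=\omega\mu_iH_i^2/2$. Then

$$M_{ij}=\frac{a_iw_j}{\mu_i+\mu_j},\qquad\langle Mu,v\rangle_*=\frac\omega2\sum_{i,j}\frac{w_iv_i\,w_ju_j}{\mu_i+\mu_j}.$$

The Cauchy matrix $[1/(\mu_i+\mu_j)]$ is positive definite, so $M$ is self-adjoint and positive definite.

Using $\mu_j/(\mu_i+\mu_j)=1-\mu_i/(\mu_i+\mu_j)$, the identity (3.1), and $(\mathcal LH)_i=1-1/H_i$, we obtain

$$(MZH)_i=\mu_iH_i^2\left(1-s-(1-1/H_i)\right)=\mu_iH_i-s\mu_iH_i^2. \tag{3.4}$$

Thus $M$ has positive entries and strictly decreases every component of the positive vector $ZH$. Hence $\lambda_1<1$. Equation (3.4) also shows that

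$$Z^{-1}(I-M)^{-1}a=\frac{\omega}{2s}H .$$

Like any Cauchy-type matrix, $M$ satisfies a rank-one displacement equation, here $ZM+MZ=aw^T$. Therefore

$$Z(I+M)=(I-M)Z+aw^T.$$

Taking determinants and using (3.1) gives

$$\frac{\det(I+M)}{\det(I-M)}=1+w^TZ^{-1}(I-M)^{-1}a=1+\frac{1-s}s=\frac1s .$$

The first inequality in (3.3) follows from Theorem 2.3, and the second from Theorem 2.1. For the third, list the eigenvalues in decreasing order with multiplicity, and let $t_i=\lambda_i/(1-\lambda_i)$. Then

$$B_\infty(M)=1+2\sum_{j=1}^Nt_1\cdots t_j\le\prod_{i=1}^N(1+2t_i)=\frac{\det(I+M)}{\det(I-M)}.\qquad\square$$

By Theorem 2.7, any $\Lambda>(1-\omega)^{-1/2}$ is a valid threshold for the nonlinear discrete equation in this norm, at all depths. Inequality (3.3) also gives

$$\lambda_1\le\frac{1-\sqrt{1-\omega}}{1+\sqrt{1-\omega}},$$

which improves the bound $1-\sqrt{1-\omega}$ quoted in [13].

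In Table 1 we evaluate (3.3) with the spectral radii from [13, Table 3]. The last column is the largest $S_k$ reported in [13, Table 4] for $\ell^2$ optimization and $1\le m\le6$. Those runs used the nonlinear equation and the unweighted norm, so the comparison is only qualitative.

**Table 1.** *Coefficient norms for the H-equation.*

| $\omega$ | $\lambda_1$ | Lower bound in (3.3) | Upper bound in (3.3) | Reported in [13] |
|---|---|---|---|---|
| 0.5 | 0.1528 | 1.36 | 1.42 | 1.4 |
| 0.99 | 0.7959 | 8.79 | 10 | 5.4 |

For $\omega=0.5$ the unweighted norm is covered as well. The value $\|M\|_2=0.1994$ from [13, Table 3] and Corollary 2.4 give $S_k<1.67$ for the linearized problem, at every depth.

## 4. Conclusions

For linear contractions, the boundedness assumption on the coefficients holds automatically, in every norm and at every finite depth. In inner product norms we have found the best constant for each symmetric positive semidefinite contraction. We have also found it for the class of all linear contractions of a given norm, where $c=1/2$ is the threshold for a bound independent of the depth. For smooth nonlinear contractions started near the solution, large coefficients can occur only after a quadratic drop in the residual.

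We have not determined the best constants for the $\ell^1$ and $\ell^\infty$ optimizations when $m\ge2$, and our results do not cover the singular H-equation with $\omega=1$.
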